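# Gaussian Widths of Sublevel Sets and the Minimax Complexity of Projection-Free Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian width controls the statistical error of a structured generalized linear model and the size to which it can be sketched. We show that it also controls the number of iterations, and that this holds well beyond such models. Consider a $\beta$-smooth convex function and a compact convex set of diameter at most $D$, accessed through an exact linear optimization oracle. Let $\omega(t)$ be the Gaussian width of the set of feasible $t$-optimal points. We give an algorithm that finds a feasible $\epsilon$-optimal point with
$$O\Big(\log\big(2+\beta D^2/\epsilon\big)+\beta\int_\epsilon^\infty \frac{\omega(t)^2}{t^2}\,dt\Big)$$
oracle calls and gradient evaluations, without knowing $\omega$. For every width profile that satisfies a power-type regularity condition, the bound is minimax optimal up to constants among deterministic algorithms in unrestricted dimension, even for least squares. For generalized linear models with a smooth and strongly convex loss, it bounds the number of iterations needed to reach the statistical error by local Gaussian widths, for any design matrix.

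## 1 Introduction

A structured generalized linear model (GLM) relates responses $y_1,\dots,y_n$ to covariates $x_i\in\mathbb R^p$ through
$$y_i\mid x_i\sim\mathbb P(y_i\mid x_i^T\theta^*), \tag{1}$$
where $\theta^*$ lies in a known compact convex set $\mathcal K$. Typically $\mathcal K$ is a ball of the $L_1$ norm, the nuclear norm or another atomic norm [Chandrasekaran *et al.*, 2012]. For a loss $l$, the usual estimator solves
$$\min_{\theta\in\mathcal K}\ \frac1n\sum_{i=1}^n l(x_i^T\theta;y_i). \tag{2}$$

Gu and Banerjee [2019] studied how accuracy trades against time in (2) for an arbitrary norm. In their analysis of sketched projected gradient descent (S-PGD) for least squares, Gaussian widths determine the statistical error and the sketching dimension. The number of iterations depends on something else, namely the ratio of the largest eigenvalue of the design to a restricted eigenvalue. Each iteration also needs a projection onto $\mathcal K$.

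Sketching itself suggests that neither should be necessary. With a sketch of $m$ rows, the predictions lie in $\mathbb R^m$. In that space a cutting-plane method needs about $m\log(1/\epsilon)$ linear optimizations over $\mathcal K$, whatever the conditioning. Since $m$ can be a squared Gaussian width, we ask whether width is the right measure of iteration complexity in general.

We answer this question for the problem
$$f^*=\min_{u\in\mathcal M}f(u), \tag{3}$$
where $f$ is convex and $\beta$-smooth on $\mathbb R^n$. The set $\mathcal M$ is compact and convex, has diameter at most $D$, and is available only through an exact linear optimization oracle. Problem (2) is the case in which $\mathcal M$ is the set of prediction vectors. Let $\omega(t)$ be the Gaussian width of $\mathcal M_t=\{u\in\mathcal M: f(u)\le f^*+t\}$.

Our first contribution is the Gaussian centroid method (GCM). Given $\beta$ and $D$, it finds a point of $\mathcal M_\epsilon$ within
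$$C\Big(\log\Big(2+\frac{\beta D^2}{\epsilon}\Big)+\beta\int_\epsilon^\infty\frac{\omega(t)^2}{t^2}\,dt\Big) \tag{4}$$
iterations. In amortized terms, halving a gap $t$ costs $1+\beta\omega(t)^2/t$ oracle calls, where the classical Frank–Wolfe bound is $\beta D^2/t$. The diameter of the whole set is replaced by the width of the part that is still competitive. The bound contains no dimension, and it assumes no growth condition on $f$ and no facial structure or curvature of $\mathcal M$.

Our second contribution is a matching lower bound. Fix an upper bound on $\omega$ with power-type growth, in the sense of Assumption 2. Over the problems of all dimensions that obey it up to a constant, no deterministic algorithm improves on (4) by more than a constant factor. The constants depend only on the growth exponent. One formula therefore gives the minimax complexity across a range of regimes, from sublinear to geometric convergence.

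Both results count oracle calls. The remaining work of GCM is polynomial, but we do not claim that it is fast in practice.

Section 2 collects background and earlier work, and Section 3 describes the algorithm. Section 4 states the upper and lower bounds, and Section 5 applies them to GLMs. Section 6 compares GCM with S-PGD, and Section 7 concludes. Proofs of the theorems are in the appendices.

**Notations:** We write $X=[x_1,\dots,x_n]^T$, and $d_n(\theta)$ for the vector with entries $l'(x_i^T\theta;y_i)$. The norm $\|\cdot\|$ is Euclidean, $B_n$ is its unit ball, and $G\sim\mathcal N(0,I_n)$. For a compact convex set $Q$, $h_Q(z)=\max_{v\in Q}\langle z,v\rangle$ and $\Pi_Q$ is the projection onto $Q$. For a random vector, $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$. We fix a minimizer $\hat u$ of (3). The letters $c,C$ denote positive absolute constants that may change from line to line.

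## 2 Background and Related Work

### 2.1 Frank–Wolfe (FW)

A linear optimization oracle $\mathrm{LO}(z)$ returns a maximizer of $\langle z,\cdot\rangle$ over $\mathcal M$, with ties broken arbitrarily. FW [Frank and Wolfe, 1956] repeatedly moves toward $\mathrm{LO}(-\nabla f(u))$. It needs $O(\beta D^2/\epsilon)$ calls, and this cannot be improved in terms of $\beta$ and $D$ alone [Jaggi, 2013].

### 2.2 Gaussian Width

The width of a bounded set $\mathcal A$ is $w(\mathcal A)=\mathbb E\sup_{u\in\mathcal A}\langle G,u\rangle$. It is invariant under translation. We use three elementary facts.

- **(W1)** $\operatorname{diam}\mathcal A\le\sqrt{2\pi}\,w(\mathcal A)\le 3w(\mathcal A)$.
- **(W2)** The convex hull of $N$ points at mutual distance at most $D$ has width at most $D\sqrt{2\log N}$.
- **(W3)** By convexity, $\mathcal M_{\lambda t}-\hat u\subseteq\lambda(\mathcal M_t-\hat u)$ for $\lambda\ge1$. Hence $\omega(t)=w(\mathcal M_t)$ is nondecreasing, $\omega(t)/t$ is nonincreasing, and $\omega$ is continuous on $(0,\infty)$.

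### 2.3 Log-Concave Distributions

Affine images of log-concave distributions are log-concave. We also use the following results.

- **(L1)** If $Y$ is a real log-concave variable with standard deviation $\operatorname{sd}(Y)>0$, then $\mathbb P(Y\ge\mathbb EY)\ge1/e$ and the density of $Y$ is at most $1/\operatorname{sd}(Y)$ [Lovász and Vempala, 2007]. The density bound gives $\operatorname{sd}(Y)\le2\mathbb EY$ when $Y\ge0$.
- **(L2)** If $h$ is convex, the density proportional to $e^{-\|z\|^2/2-h(z)}$ has covariance at most $I_n$ [Brascamp and Lieb, 1976].
- **(L3)** The Gaussian Poincaré inequality states that $\operatorname{Var}\phi(G)\le\mathbb E\|\nabla\phi(G)\|^2$ for Lipschitz $\phi$.

### 2.4 Related Work

On the statistical side, Pilanci and Wainwright [2015; 2016] showed that the width of the transformed error cone sets the sketch size for constrained least squares. Oymak *et al.* [2018] related the rate of projected gradient descent to width for random designs. Gu and Banerjee [2019] extended sketched first-order methods to GLMs.

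On the computational side, improvements on FW have used special structure. For polytopes, linear rates are known with constants that depend on the dimension or the facial geometry [Garber and Hazan, 2016; Lacoste-Julien and Jaggi, 2015]. Garber [2020] showed that a sparse solution alone does not remove the dependence on dimension, but that strict complementarity does. Cutting-plane methods give logarithmic dependence on $1/\epsilon$ for general sets, at a cost that grows with the dimension [Lee *et al.*, 2015; Halbey, 2026]. Strong convexity of the set yields faster rates [arXiv:2612.16902], while smoothness of the set does not [Pokutta, 2026].

Metric entropy has also been used. Vijaykumar [2022] derived lower bounds for FW from it. Li and Siegel [2024] bounded the error of the orthogonal greedy algorithm by entropy numbers, although its iterates need not be feasible. We know of no earlier bound in terms of the Gaussian widths of sublevel sets.

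Several of our tools are borrowed. Cutting at an approximate centroid is from Bertsimas and Vempala [2004], and annealing for convex problems is from Kalai and Vempala [2006]. Dadush *et al.* [2022] also work in the cone of valid inequalities. Our potential combines a Gaussian analogue of the universal barrier [Nesterov and Nemirovski, 1994] with the forward-backward envelope [Patrinos and Bemporad, 2013]. Lemma 4 adapts a Langevin coupling of Khudiakova *et al.* [2024]. The idea of controlling a Gibbs measure by the width of its gradients appears in Eldan [2018]. The lower bound uses a resisting oracle [Nemirovski and Yudin, 1983].

## 3 The Gaussian Centroid Method

Dividing $f$ and $\epsilon$ by $2\beta$ leaves (4) unchanged, so we describe the algorithm for $\beta=1/2$.

The state consists of an anchor $x\in\mathbb R^n$, a polytope $P\subseteq\mathcal M$ spanned by earlier oracle answers, and a scale $\sigma>0$. Put $b=x-\nabla f(x)$ and $Q=(P-b)/\sigma$. A pair $(z,\zeta)\in\mathbb R^{n+1}$ represents the inequality $\langle z,u-b\rangle\le\sigma\zeta$, which is valid on $P$ exactly when $\zeta\ge h_Q(z)$. We weight the valid inequalities by the log-concave probability measure
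$$\nu(dz,d\zeta)\ \propto\ e^{-\|z\|^2/2-\zeta}\ \mathbf 1\{\zeta\ge h_Q(z)\}\,dz\,d\zeta. \tag{5}$$
We call $(\tilde z,\tilde\zeta)$ an *approximate centroid* if
$$|\ell(\tilde z,\tilde\zeta)-\mathbb E_\nu\ell|\le\tfrac1{10}\operatorname{sd}_\nu(\ell)\quad\text{for every affine function }\ell. \tag{6}$$

**Algorithm 1: Gaussian Centroid Method (GCM)**

> **Inputs:** $f$ with $\beta=1/2$, the oracle LO, and $D$.
>
> **Initialize:** $a'=\mathrm{LO}(0)$, $\ x=u^{\rm out}=\mathrm{LO}(-\nabla f(a'))$, $\ P=\{x\}$, $\ \sigma=D$.
>
> **Repeat:**
> 1. Set $b=x-\nabla f(x)$ and find an approximate centroid $(\tilde z,\tilde\zeta)$ of (5).
> 2. Set $a=\mathrm{LO}(\tilde z)$ and $x'=b-\sigma\tilde z$.
> 3. (*Cut*) If $\langle\tilde z,a-b\rangle>\sigma\tilde\zeta$, replace $P$ by $\operatorname{conv}(P\cup\{a\})$.
> 4. (*Move*) Otherwise, if $\|x'-x\|\ge\sigma$, replace $x$ by $x'$.
> 5. (*Cool*) Otherwise, replace $u^{\rm out}$ by $\Pi_P(b)$ if this lowers $f$, and halve $\sigma$.

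Each iteration tests whether the average inequality valid on $P$ is also valid on $\mathcal M$. If it is, $x'$ serves as a smoothed projected gradient step. An iteration uses one LO call and at most one new evaluation of $f$ or $\nabla f$.

Finding the centroid needs no oracle calls, and with exact centroids GCM is deterministic. Approximate centroids can also be found in randomized polynomial time. At iteration $T$, the differences of points of $P$ span a subspace $E$ of dimension less than $T$. The component of $z$ orthogonal to $E$ is Gaussian with known mean, and after a linear change of $\zeta$ it is independent of the other variables. On $E$, at distance $\rho$ from the mode, the negative log-density of $z$ exceeds its minimum by an amount between $\rho^2/2$ and $\rho^2/2+D\rho/\sigma$. Since $D/\sigma\le2^T$, the sampler of Lovász and Vempala [2007] runs in time polynomial in $T$. By Markov's inequality, averaging $100T/\delta$ independent samples of these at most $T$ variables gives (6) with probability at least $1-\delta$.

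## 4 Smooth Convex Objectives

This section contains the two main results. The upper bound needs only the following.

**Assumption 1** *The function $f:\mathbb R^n\to\mathbb R$ is convex with $\beta$-Lipschitz gradient. The set $\mathcal M$ is nonempty, compact and convex, with diameter at most $D$. The numbers $\beta,D>0$ are known.*

### 4.1 Convergence of GCM

**Theorem 1** *Let Assumption 1 hold, and run GCM with any exact oracle and any approximate centroids. For $\epsilon>0$, let $T(\epsilon)$ be the number of iterations until $f(u^{\rm out})\le f^*+\epsilon$. Then*
$$T(\epsilon)\le C\Big(\log\Big(2+\frac{\beta D^2}{\epsilon}\Big)+\beta\int_\epsilon^\infty\frac{\omega(t)^2}{t^2}\,dt\Big). \tag{7}$$
*The bound also holds with $\omega(t)$ replaced by $w(\mathcal M_t\cap\mathcal M')$, where $\mathcal M'$ is the convex hull of $\hat u$ and the first $T(\epsilon)+2$ oracle answers.*

A single run satisfies (7) for all $\epsilon$. The output is always an explicit convex combination of oracle answers. Two examples show how the bound adapts.

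**Example (Worst Case):** Write $T=T(\epsilon)$ and $K=\beta D^2/\epsilon$. By (W2), $w(\mathcal M')^2\le2D^2\log(T+3)$. Hence $T\le C\log(2+K)+CK\log(T+3)$, which gives
$$T(\epsilon)\le C(1+K)\log(2+K). \tag{8}$$
GCM thus always matches the FW guarantee up to a logarithm.

**Example (Low-Dimensional Optimal Face):** Let $\mathcal M$ be a polytope whose oracle returns vertices, and let $f$ be $\alpha$-strongly convex. Suppose that $\langle\nabla f(\hat u),u-\hat u\rangle$ vanishes on a face $F\ni\hat u$ of dimension $s$ and is at least $\Gamma>0$ at every other vertex.

A point of $\mathcal M_t\cap\mathcal M'$ lies within $\sqrt{2t/\alpha}$ of $\hat u$ and puts weight at most $t/\Gamma$ on vertices outside $F$. Splitting it into components parallel and orthogonal to $F$ gives
$$w(\mathcal M_t\cap\mathcal M')\le\sqrt s\,\min\{D,\sqrt{2t/\alpha}\}+\min\{1,t/\Gamma\}\,D\sqrt{2\log(T+3)}.$$
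Theorem 1 then yields
$$T(\epsilon)\le C\Big(1+\frac{\beta s}{\alpha}\Big)\log\Big(2+\frac{\beta D^2}\epsilon\Big)+C\,\frac{\beta D^2}{\Gamma}\log\Big(2+\frac{\beta D^2}{\Gamma}\Big).$$
The bound of Garber [2020], which is for a simpler method, also contains conditioning constants of the face. Here the shape of $F$ plays no role.

### 4.2 A Matching Lower Bound

By (W3), $\omega$ always grows with an exponent between 0 and 1. For the lower bound we keep the exponent away from these endpoints.

**Assumption 2** *(Regular Profile) The function $W:(0,1]\to(0,\infty)$ satisfies $W(t)^2\ge t$. For some $\gamma\in(0,1/2]$, $W(t)/t^\gamma$ is nondecreasing and $W(t)/t^{1-\gamma}$ is nonincreasing. For $t>1$ we set $W(t)=W(1)t^{1/4}$.*

**Theorem 2** *There are constants $A_\gamma,C_\gamma$, depending only on $\gamma$, with the following property. Let $W$ satisfy Assumption 2, let $0<\epsilon<1/512$, and put*
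$$I=\int_\epsilon^1\frac{W(t)^2}{t^2}\,dt.$$
*Let $\mathcal F$ be the class of problems, in all dimensions, that satisfy Assumption 1 with $\beta=1$ and $D=A_\gamma W(1)$, and that have $\omega(t)\le A_\gamma W(t)$ for all $t>0$.*

*(a) GCM solves every problem in $\mathcal F$ to accuracy $\epsilon$ with at most $C_\gamma I$ LO calls.*

*(b) For every deterministic algorithm that makes at most $cI$ LO calls, there are a problem in $\mathcal F$ and an exact oracle for it on which the output is not in $\mathcal M_\epsilon$. In this problem $\mathcal M$ is a polytope and $f(u)=\frac12\|u-y\|^2$, with $y$ known to the algorithm.*

For $s\ge1$, the profile $W(t)=\sqrt{st}$ has complexity $\Theta(s\log(1/\epsilon))$. For fixed $0<a<1/2$, the profile $W(t)=\sqrt s\,t^a$ has complexity $\Theta(s\,\epsilon^{2a-1})$. Profiles that change their behavior from one scale to another are covered as well, and the costs of the scales add. The optimality is over the class $\mathcal F$. An individual problem may be easier than its widths indicate.

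## 5 Structured Generalized Linear Models

We apply GCM to (2) with $\mathcal M=X\mathcal K$ and $f(u)=\sum_il(u_i;y_i)$. One LO call for $\mathcal M$ consists of a product with $X^T$, a linear optimization over $\mathcal K$, and a product with $X$. Keeping the preimages of the answers gives $\theta^{\rm out}\in\mathcal K$ with $X\theta^{\rm out}=u^{\rm out}$.

**Assumption 3** *For every $i$, we have $0\le l''(\cdot\,;y_i)\le\beta$ on $\mathbb R$, and $l''(x_i^T\theta;y_i)\ge\alpha>0$ for all $\theta\in\mathcal K$.*

Put $\kappa=\beta/\alpha$, let $D\ge\operatorname{diam}(X\mathcal K)$, and define
$$\mathcal V_r=X(\mathcal K-\theta^*)\cap rB_n,\qquad \Psi(r)=w(\mathcal V_r).$$

**Theorem 3** *Let $X$ be any matrix, $\mathcal K$ any compact convex set and $\theta^*\in\mathcal K$. Let Assumption 3 hold, and let $r>0$ satisfy*
$$\sup_{v\in\mathcal V_r}\langle-d_n(\theta^*),v\rangle\le\alpha r^2/4. \tag{9}$$
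*Then GCM reaches and maintains $\|X(\theta^{\rm out}-\theta^*)\|\le r$ after a number of iterations that is at most*
$$C\Big(\log\Big(2+\frac{\kappa D^2}{r^2}\Big)+\kappa\int_r^\infty\frac{\Psi(\rho)^2}{\rho^3}\,d\rho\Big).$$
*In particular, $C\kappa\,(1+\Psi(r)^2/r^2)\log(2+D/r)$ iterations suffice.*

Condition (9) is the usual critical inequality, under which the exact minimizer of (2) has prediction error at most $r$. The local widths that bound the error of the estimator therefore also bound the number of iterations needed to match that guarantee.

**Example (Norm-Constrained GLMs):** Let $\mathcal K=\{\theta:R(\theta)\le R(\theta^*)\}$ for a norm $R$, and let $\mathcal C=\operatorname{cone}(\mathcal K-\theta^*)$. Put
$$w_*=w(X\mathcal C\cap B_n),\qquad \xi=\sup_{v\in X\mathcal C\cap B_n}\langle-d_n(\theta^*),v\rangle.$$
Then $\Psi(r)\le rw_*$, and (9) holds for every positive $r\ge4\xi/\alpha$. After $T$ iterations,
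$$\|X(\theta^{\rm out}-\theta^*)\|\le3D\exp\Big(-\frac{cT}{\kappa(1+w_*^2)}\Big)+\frac{4\xi}{\alpha}. \tag{10}$$
To see this, take $r$ equal to the right side. If $r\ge D$ there is nothing to prove. Otherwise $\log(2+D/r)\le\log(3D/r)\le cT/(\kappa(1+w_*^2))$, and Theorem 3 applies.

**Example (Bounded Regression over Any Convex Class):** Take the square loss and $y=X\theta^*+G$ with $n\ge2$. Suppose that $|x_i^T\theta|\le1$ on $\mathcal K$, so that we may take $D=2\sqrt n$. Let $r\ge1$ satisfy $\Psi(r)\le r^2/8$. By Gaussian concentration, (9) holds with probability at least $1-e^{-r^2/128}$.

On that event, Theorem 3 gives error $r$ after $O(r^2\log n)$ iterations. Its proof shows that an objective gap of $r^2/4$ suffices, so (8) gives the same error after $O((1+n/r^2)\log n)$ iterations. The smaller of these is $O(\sqrt n\log n)$, for every class and every design. The FW guarantee is $O(n/r^2)$, which is of order $n$ when $r$ is constant.

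## 6 Comparison with S-PGD

Let $L_n$ be the largest eigenvalue of $X^TX/n$, and let $\kappa_n(\mathcal C)$ be the minimum of $\|Xv\|^2/n$ over unit vectors of $\mathcal C$. For least squares with sketching dimension $m\le n$ and distortion $\delta\le1/2$, the S-PGD guarantee halves the optimization error in $O\big(nL_n/(m\,\kappa_n(\mathcal C))\big)$ projections. Its limiting error has an extra term proportional to $\delta$.

In (10), the error is halved in $O(\kappa(1+w_*^2))$ linear optimizations and there is no sketching error. For least squares, this count has the order of the sketching dimension itself at constant distortion. The quantity $w_*^2$ is at most the rank of $X$. It is also unchanged by an invertible linear change of parameters, which can make $L_n/\kappa_n(\mathcal C)$ arbitrarily large. A restricted eigenvalue is needed only to turn (10) into a bound on $\|\theta^{\rm out}-\theta^*\|$, by dividing by $\sqrt{n\kappa_n(\mathcal C)}$.

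On the other hand, an iteration of GCM uses the full matrix $X$ and a sampling routine. S-PGD can be much faster when the design is well conditioned and projections are cheap.

## 7 Conclusion

We bounded the number of linear optimizations needed for smooth convex minimization by an integral of the squared Gaussian widths of the sublevel sets. For regular profiles the bound is minimax optimal among deterministic algorithms. It remains open whether the lower bound holds for randomized algorithms, and whether (7) can be attained with iterations as cheap as those of FW.

## A Proof of Theorem 1

Throughout, $\beta=1/2$. For an anchor $x$ and $b=x-\nabla f(x)$, define
$$q_x(u)=f(x)+\langle\nabla f(x),u-x\rangle+\tfrac12\|u-x\|^2=q_x(b)+\tfrac12\|u-b\|^2.$$
Smoothness and convexity give
$$f(u)+\tfrac14\|u-x\|^2\le q_x(u)\le f(u)+\tfrac12\|u-x\|^2. \tag{11}$$

We use a potential that drops by a constant at every cut and every move. The main work is to bound its increase at a cooling step by a Gaussian width.

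### A.1 Two Gaussian Lemmas

**Lemma 4** *Let $Q$ be a polytope, and let $\mu$ have density proportional to $e^{-\|z\|^2/2-h_Q(z)}$. There are random vectors $G\sim\mathcal N(0,I_n)$ and $V\in Q$, on one probability space, such that $G-V\sim\mu$. Moreover,*
$$\mathbb E_\mu h_Q=2\mathbb E\langle G,V\rangle-\mathbb E\|V\|^2 .$$

*Proof.* Let $v_1,\dots,v_N$ be the vertices of $Q$, and put $h_\tau(z)=\tau\log\sum_ie^{\langle z,v_i\rangle/\tau}$. The gradient of $h_\tau$ is Lipschitz and takes values in $Q$. Also $h_\tau\to h_Q$ uniformly as $\tau\to0$. The diffusion
$$dz_t=-(z_t+\nabla h_\tau(z_t))\,dt+\sqrt2\,dB_t$$
has stationary law $\mu_\tau\propto e^{-\|z\|^2/2-h_\tau}$. Started from this law, it satisfies
$$z_t=\Big[e^{-t}z_0+\sqrt2\int_0^te^{s-t}dB_s\Big]-\int_0^te^{s-t}\nabla h_\tau(z_s)\,ds .$$
The bracket converges in law to $\mathcal N(0,I_n)$, and the last integral lies in $(1-e^{-t})Q$. The pair is tight, so a subsequential limit as $t\to\infty$ gives the coupling for $\mu_\tau$. A second subsequential limit, as $\tau\to0$, gives it for $\mu$.

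By homogeneity of $h_Q$, the integral $\int e^{-\lambda^2\|z\|^2/2-\lambda h_Q(z)}dz$ is proportional to $\lambda^{-n}$. Differentiating at $\lambda=1$ gives $\mathbb E_\mu h_Q=n-\mathbb E_\mu\|z\|^2$. Substituting $z=G-V$ finishes the proof. ∎

**Lemma 5** *Let $U\in\mathcal M$ and $G\sim\mathcal N(0,I_n)$ have any joint law. If $\mathbb Ef(U)-f^*\le t$ with $t>0$, then*
$$\mathbb E\langle G,U\rangle\le7\omega(t)+\sqrt{\operatorname{Var}U}.$$

*Proof.* Let $\mathcal A=\{g:h_{\mathcal M_t-\hat u}(g)\le2\omega(t)\}$. This set is closed and convex. It has Gaussian measure at least $1/2$ by Markov's inequality.

Put $\rho=\|G-\Pi_{\mathcal A}(G)\|$. This is a 1-Lipschitz function of $G$ whose gradient vanishes almost everywhere on $\mathcal A$, so (L3) gives $\operatorname{Var}\rho\le1/2$. Cauchy–Schwarz gives $(\mathbb E\rho)^2\le\frac12\mathbb E\rho^2$. Hence $\mathbb E\rho^2\le1$.

By (W3), $U-\hat u\in\lambda(\mathcal M_t-\hat u)$ for $\lambda=1+(f(U)-f^*)/t$, and $\mathbb E\lambda\le2$. Splitting $G$ into $\Pi_{\mathcal A}(G)$ and the remainder, we get
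$$\mathbb E\langle G,U\rangle=\mathbb E\langle G,U-\hat u\rangle\le2\omega(t)\,\mathbb E\lambda+\mathbb E\big[\rho\|U-\hat u\|\big]\le4\omega(t)+\|\mathbb EU-\hat u\|+\sqrt{\operatorname{Var}U}.$$
By Jensen's inequality $\mathbb EU\in\mathcal M_t$, so (W1) gives $\|\mathbb EU-\hat u\|\le3\omega(t)$. ∎

### A.2 The Potential

For $\sigma>0$, the function $t\mapsto(\sigma\omega(t)+\sigma^2)/t$ is continuous and strictly decreasing from $\infty$ to $0$. Let $\chi(\sigma)$ be the unique positive solution of
$$\chi=200\,(\sigma\omega(\chi)+\sigma^2). \tag{12}$$
Then $\chi$ is increasing, and (12) gives $\chi(2\sigma)\ge2\chi(\sigma)$. Treating the cases $t\le\chi(\sigma)$ and $t\ge\chi(\sigma)$ separately gives
$$\sigma\omega(t)+\sigma^2\le\frac{t+\chi(\sigma)}{200}\qquad(t\ge0). \tag{13}$$

Fix a state $(x,P,\sigma)$. Under $\nu$, the vector $z$ has the law $\mu$ of Lemma 4, and $\zeta-h_Q(z)$ is a standard exponential variable. Define
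$$\bar z=\mathbb E_\mu z,\qquad\bar u=b-\sigma\bar z,\qquad k=\mathbb E_\mu h_Q+\|\bar z\|^2,$$
$$\Delta=\min_Pq_x-f^*,\qquad\Phi=\log\mathbb E\,e^{-h_Q(G)}+\frac{q_x(b)-f^*}{\sigma^2}.$$
The quantity $\Delta$ does not depend on $\sigma$, and $\Delta\ge f(\Pi_P(b))-f^*\ge0$ by (11).

**Lemma 6** *For every $x\in\mathbb R^n$, every polytope $P\subseteq\mathcal M$ and every $\sigma>0$, we have $\bar u\in P$ and*
$$0\le k\le\min\Big\{\frac{\Delta+\chi(\sigma)}{6\sigma^2},\ \frac{2w(P)}\sigma\Big\}. \tag{14}$$
*As a function of $\sigma$, the difference $\Phi-\Delta/\sigma^2$ tends to $0$ at infinity, and its derivative is at most $k/\sigma$ in absolute value.*

*Proof.* Take $(G,V)$ from Lemma 4, and put $U=b+\sigma V\in P$ and $J=\sigma\mathbb E\langle G,U\rangle$. Since $\mathbb EV=-\bar z$, we have $\bar u=\mathbb EU\in P$. The identity of Lemma 4 becomes
$$\sigma^2k+\operatorname{Var}U=2J. \tag{15}$$

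For $a\in P$ we have $\langle\bar z,a-b\rangle\le\sigma\mathbb E_\mu h_Q$. Equivalently, $\sigma\langle\bar z,a-\bar u\rangle\le\sigma^2k$. Since $\nabla q_x(\bar u)=-\sigma\bar z$, convexity gives
$$0\le q_x(\bar u)-\min_Pq_x\le\sigma^2k. \tag{16}$$
In particular $k\ge0$. Equation (15) and $J\le\sigma w(P)$ give the second bound in (14).

For the first bound we may assume $J>0$. By (11), (16) and (15),
$$\mathbb Ef(U)-f^*\le q_x(\bar u)+\tfrac12\operatorname{Var}U-f^*\le\Delta+2J.$$
Lemma 5 now gives
$$J\le7\sigma\omega(\Delta+2J)+\sigma\sqrt{2J}\le7\sigma\omega(\Delta+2J)+J/2+\sigma^2.$$
By (13), $2J\le\frac{28}{200}(\Delta+2J+\chi(\sigma))$. Therefore $\sigma^2k\le2J\le(\Delta+\chi(\sigma))/6$.

Finally,
$$\Phi-\frac\Delta{\sigma^2}=\log\mathbb E\,e^{-h_{P-b}(G)/\sigma}-\frac{\operatorname{dist}(b,P)^2}{2\sigma^2},$$
which tends to $0$ as $\sigma\to\infty$. Its derivative, multiplied by $\sigma$, equals
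$$\mathbb E_\mu h_Q+\frac{\operatorname{dist}(b,P)^2}{\sigma^2}=k-\frac2{\sigma^2}\Big(q_x(\bar u)-\min_Pq_x\Big).$$
By (16), this lies in $[-k,k]$. ∎

**Lemma 7** *A cut or a move decreases $\Phi$ by at least $1/6$. At a cooling step from scale $\sigma$, we have $\Delta\le\chi(\sigma)$, and $\Phi$ increases by at most $\frac72\chi(\sigma)/\sigma^2$.*

*Proof.* By (6) and (L2), $\|\tilde z-\bar z\|\le1/10$. Hence $\|x'-\bar u\|\le\sigma/10$.

*Cut.* The affine function $\ell=\langle z,a-b\rangle-\sigma\zeta$ is positive at $(\tilde z,\tilde\zeta)$. By (6) and (L1), $\nu(\ell>0)\ge1/e-1/10>1/4$. Up to a fixed factor, $\mathbb Ee^{-h_Q(G)}$ is the normalizing constant of (5). Adding $a$ to $P$ removes the region $\{\ell>0\}$, so $\Phi$ drops by at least $\log(4/3)>1/6$.

*Move.* Let $M(b)=\sigma^2\log\mathbb Ee^{-h_{P-b}(G)/\sigma}$. Its gradient is $\sigma\bar z=b-\bar u$. Its Hessian is the covariance of $z$, which is at most $I_n$ for every $b$ by (L2). For $b'=x'-\nabla f(x')$ we obtain
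$$M(b')-M(b)\le\langle b-\bar u,b'-b\rangle+\tfrac12\|b'-b\|^2=\tfrac12\|b'-\bar u\|^2-\tfrac12\|b-\bar u\|^2 .$$
Since $\sigma^2\Phi=M(b)+q_x(b)-f^*$, the change in $\sigma^2\Phi$ is at most $q_{x'}(\bar u)-q_x(\bar u)$. By (11), this is at most
$$\tfrac12\|\bar u-x'\|^2-\tfrac14\|\bar u-x\|^2\le\Big(\frac{0.1^2}2-\frac{0.9^2}4\Big)\sigma^2<-\frac{\sigma^2}6 .$$

*Cool.* Put $t=q_x(\bar u)-f^*\ge\Delta$ and $\rho=\|\hat u-\bar u\|$. By (11), $\bar u\in\mathcal M_t$, so $\rho\le3\omega(t)$.

The variable $Y=\sigma^2\zeta-\sigma\langle z,\bar u-b\rangle$ is nonnegative under $\nu$ because $\bar u\in P$. Its mean is $\sigma^2(k+1)$. Since there was no cut, the affine function
$$\ell=\sigma^2\zeta-\sigma\langle z,\hat u-b\rangle=Y-\sigma\langle z,\hat u-\bar u\rangle$$
is nonnegative at $(\tilde z,\tilde\zeta)$. By (L1) and (L2), $\operatorname{sd}(\ell)\le2\sigma^2(k+1)+\sigma\rho$. So (6) gives
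$$\sigma\langle\bar z,\hat u-\bar u\rangle\le1.2\,\sigma^2(k+1)+0.1\,\sigma\rho .$$
Since there was no move, $\|\bar u-x\|\le1.1\sigma$. Expanding $q_x$ at $\bar u$ and using (11),
$$q_x(\bar u)-\sigma\langle\bar z,\hat u-\bar u\rangle+\tfrac12\rho^2=q_x(\hat u)\le f^*+\tfrac12(\rho+1.1\sigma)^2 .$$
We combine the last two displays and then apply (14) and (13):
$$t\le1.2\sigma^2k+1.2\sigma\rho+2\sigma^2\le1.2\sigma^2k+4(\sigma\omega(t)+\sigma^2)\le0.22\,(t+\chi(\sigma)).$$
Hence $\Delta\le t\le\chi(\sigma)$.

Write $k(s)$ for the value of $k$ at the state $(x,P,s)$. Whenever $\Delta\le\chi(\sigma)$, the bound (14) gives
$$\int_{\sigma/2}^\sigma\frac{k(s)}s\,ds\le\frac{\chi(\sigma)}3\int_{\sigma/2}^\sigma\frac{ds}{s^3}=\frac{\chi(\sigma)}{2\sigma^2}. \tag{17}$$
By Lemma 6, halving $\sigma$ increases $\Phi$ by at most $3\Delta/\sigma^2$ plus this integral. ∎

### A.3 Counting Iterations

Lemma 6 gives
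$$\Phi\ge-\int_\sigma^\infty \frac{k(s)}{s}\,ds\ge-\frac{2w(\mathcal M)}{\sigma}.$$
By Lemma 7, only finitely many iterations therefore occur at each scale. Put
$$\sigma_j=2^{-j}D,\qquad\chi_j=\chi(\sigma_j),\qquad m_j=\chi_j/\sigma_j^2\ge200.$$
Since $\chi_{j+1}\le\chi_j/2$, there is a least $N\ge0$ with $\chi_N\le\epsilon$. Let $T$ be the iteration that cools from $\sigma_N$. At that iteration $f(\Pi_P(b))-f^*\le\Delta\le\epsilon$, so $T(\epsilon)\le T$.

Initially $P=\{x\}$ and $\Phi=(f(x)-f^*)/D^2$. The choice of $x$ gives
$$f(x)\le f(a')+\langle\nabla f(a'),\hat u-a'\rangle+D^2/4\le f^*+D^2/4,$$
so the initial potential is at most $1/4$.

At the start of iteration $T$ we have $\Delta\le\chi_N\le\chi_j$ for all $j\le N$, and $P$ has at most $T$ vertices. Apply (17) on each interval $[\sigma_{j+1},\sigma_j]$ with $j<N$. On $[D,\infty)$, apply the second bound in (14) together with (W2). This gives
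$$\Phi\ge-\tfrac12\sum_{j<N}m_j-2\sqrt{2\log T}.$$
The first $T-1$ iterations consist of $N$ cooling steps and $T-1-N$ cuts or moves. By Lemma 7,
$$\frac{T-1-N}6\le\frac14+4\sum_{j<N}m_j+2\sqrt{2\log T}.$$
It follows that $T\le C(1+\sum_{j<N}m_j)$.

It remains to bound the sum. Let $j<N$, so that $\chi_j>\epsilon$. If $m_j\le400$, then $\epsilon<400\cdot4^{-j}D^2$. This happens for at most $C\log(2+D^2/\epsilon)$ indices. If $m_j>400$, then (12) gives $\chi_j\le400\,\sigma_j\omega(\chi_j)$, and so
$$m_j\le400^2\,\frac{\omega(\chi_j)^2}{\chi_j}\le2\cdot400^2\int_{\chi_j}^{2\chi_j}\frac{\omega(t)^2}{t^2}\,dt .$$
The intervals $[\chi_j,2\chi_j)$ are disjoint and lie in $(\epsilon,\infty)$. This proves (7).

For the last claim of the theorem, note that $\mathcal M'\subseteq\mathcal M$ contains $\hat u$ and every answer received up to iteration $T(\epsilon)$. These iterations are therefore also the beginning of a valid run on $\mathcal M'$, with the same $f^*$ and $D$. Applying (7) to that run proves the claim. ∎

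## B Proof of Theorem 2

**Part (a).** On $(0,1]$ we have $W(t)^2\ge t$ and $W(t)\ge tW(1)$. Hence $I\ge\log(1/\epsilon)$ and $I\ge W(1)^2/2$. Also $\int_1^\infty W(t)^2t^{-2}dt=2W(1)^2$. The right side of (7), plus the two initial calls, is therefore at most $C_\gamma I$.

**Part (b).** We build a polytope with one group of vertices for each scale. The oracle will not reveal a group before all earlier groups have been exhausted.

*Construction.* Let $t_j=4^{-j}$, and let $L$ be the largest index with $t_L>128\epsilon$. Then $L\ge1$ and $t_L\le512\epsilon$. For $0\le j\le L$ put
$$N_j=\lceil W(t_j)^2/t_j\rceil,\qquad r_j=\sqrt{N_jt_j}\le\sqrt2\,W(t_j).$$
Since $W$ is nondecreasing, the interval $[t_{j+1},t_j]$ contributes at most $3N_j$ to $I$, and $[\epsilon,t_L]$ contributes at most $2048N_{L-1}$. Thus $\sum_{j<L}N_j\ge I/2051$. We show that $\sum_{j<L}N_j$ calls do not suffice.

Let $n=2\sum_{j\le L}N_j+2$. Fix a unit vector $e_0$ and take $f(u)=\frac12\|u+e_0\|^2$. Let $e_{j,i}$, for $0\le j\le L$ and $1\le i\le N_j$, be orthonormal vectors orthogonal to $e_0$, to be chosen below. Define
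$$v_j=\frac{r_j}{8N_j}\sum_ie_{j,i},\qquad\hat u=\sum_{j=0}^Lv_j,\qquad a_{j,i}^\pm=\sum_{l<j}v_l+\frac{t_j}{32}e_0\pm\Big(r_je_{j,i}-\frac{t_j}8e_0\Big).$$
Let $\mathcal M$ be the convex hull of $\hat u$ and all the $a_{j,i}^\pm$. Its diameter is at most $CW(1)$.

We have $\|v_j\|^2=t_j/64$, $\ r_j\langle v_j,e_{j,i}\rangle=t_j/8$ and $\nabla f(\hat u)=\hat u+e_0$. Therefore
$$\langle\nabla f(\hat u),a_{j,i}^\pm-\hat u\rangle=\frac{t_j}{32}-\sum_{l=j}^{L}\frac{t_l}{64}\ge\frac{t_j}{96}.$$
If $u\in\mathcal M$ is a convex combination with total weight $p_j$ on group $j$, then
$$f(u)-f(\hat u)\ge\sum_j\frac{p_jt_j}{96}+\frac12\|u-\hat u\|^2. \tag{18}$$
In particular, $\hat u$ is the minimizer.

*Widths.* Let $u\in\mathcal M_t$, and let $u^{(j)}\in\mathbb R^{N_j}$ list the coordinates of $u-\hat u$ along $e_{j,1},\dots,e_{j,N_j}$. Only groups $l\le j$ contribute to $u^{(j)}$. Each of their vertices contributes a vector of $L_1$ norm at most $2r_j$. By (18),
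$$\|u^{(j)}\|_1\le2r_j\min\{1,96\,t/t_j\},\qquad\|u^{(j)}\|\le\sqrt{2t}.$$
For any $\tau\ge0$ and any vectors $g,v$,
$$\langle g,v\rangle\le\tau\|v\|_1+\|v\|\,\|(|g|-\tau)_+\|.$$
A standard Gaussian coordinate satisfies $\mathbb E(|g_i|-\tau)_+^2\le e^{-\tau^2/2}$. Take $\tau^2=2|\log(t/t_j)|$ for block $j$. Then
$$\sqrt{2tN_j}\,e^{-\tau^2/4}=\sqrt2\,r_j\min\{1,t/t_j\}.$$
The coordinate along $e_0$ is at most $\min\{1,\sqrt{2t}\}$ in absolute value. Summing over the blocks,
$$\omega(t)\le\min\{1,\sqrt{2t}\}+C\sum_{j=0}^LW(t_j)\min\{1,t/t_j\}\sqrt{1+|\log(t/t_j)|}.$$

For $t\le1$, Assumption 2 gives $W(t_j)\min\{1,t/t_j\}\le W(t)e^{-\gamma|\log(t/t_j)|}$. The sum is then at most $W(t)$ times a constant that depends only on $\gamma$. For $t>1$, the bound $W(t_j)\le W(1)t_j^\gamma$ shows that the sum is at most such a constant times $W(1)\sqrt{1+\log t}$. Thus $\omega\le A_\gamma W$ for a suitable $A_\gamma$. The problem belongs to $\mathcal F$ for every choice of the vectors $e_{j,i}$.

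*The oracle.* Order the pairs $(j,i)$ lexicographically. List the points $a^+_{j,i},a^-_{j,i}$ in this order, with $\hat u$ last. The oracle returns the first maximizer in the list. We claim that if $z$ is orthogonal to $e_{l,i}$ for all $(l,i)\ge(j,i_0)$, then the answer to $z$ has index at most $(j,i_0)$.

To prove the claim, put
$$z_0=\langle z,e_0\rangle,\qquad S=\sum_{l<j}\langle z,v_l\rangle,\qquad\psi_i=r_j\langle z,e_{j,i}\rangle-\frac{t_jz_0}8,\qquad H=\max_i|\psi_i|.$$
For all $i\ge i_0$ we have $\psi_i=-t_jz_0/8$. So $t_j|z_0|\le8H$, and $H$ is attained at some $i\le i_0$. The best value in group $j$ is attained there, and it equals
$$S+\frac{t_jz_0}{32}+H\ge S+\frac34H.$$
Next,
$$\langle z,v_j\rangle=\frac1{8N_j}\sum_i\Big(\psi_i+\frac{t_jz_0}8\Big)\le \frac H4.$$
Every point of a later group, and also $\hat u$, therefore has value at most
$$S+\frac H4+\frac5{32}\cdot\frac{t_j}4|z_0|\le S+\frac9{16}H.$$
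This proves the claim.

*The adversary.* When the algorithm makes its $k$th query, choose the $k$th vector $e_{j,i}$ orthogonal to $e_0$, to the earlier vectors and to the first $k$ queries. Answer with the first maximizer among the points whose index is at most this pair. These points depend only on vectors that have already been chosen.

The algorithm outputs some $u$ after at most $\sum_{j<L}N_j$ queries. Choose all remaining vectors orthogonal to the queries and to $u$ as well. The dimension $n$ is large enough for these choices. By the claim, every answer agrees with the oracle of the final polytope.

All vectors of group $L$ were chosen after $u$, so $u\perp v_L$ and $\|u-\hat u\|\ge\|v_L\|$. If $u\in\mathcal M$, then (18) gives $f(u)-f^*\ge t_L/128>\epsilon$. Hence $u\notin\mathcal M_\epsilon$. ∎

## C Proof of Theorem 3

Put $u^*=X\theta^*$, so that $\nabla f(u^*)=d_n(\theta^*)$. Let $v\in\mathcal M-u^*$ with $\|v\|\ge r$. By convexity $rv/\|v\|\in\mathcal V_r$, so (9) gives $\langle-d_n(\theta^*),v\rangle\le\alpha r\|v\|/4$. By Assumption 3,
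$$f(u^*+v)-f^*\ge f(u^*+v)-f(u^*)\ge\frac\alpha2\|v\|^2-\frac{\alpha r}4\|v\|\ge\frac\alpha4\|v\|^2 .$$
Thus $\mathcal M_{\alpha\rho^2/4}\subseteq u^*+\mathcal V_\rho$ for every $\rho\ge r$.

Take $\epsilon=\alpha r^2/4$. Every point of $\mathcal M_\epsilon$ has prediction error at most $r$, and $f(u^{\rm out})$ never increases. The substitution $t=\alpha\rho^2/4$ gives
$$\beta\int_\epsilon^\infty\frac{\omega(t)^2}{t^2}\,dt\le8\kappa\int_r^\infty\frac{\Psi(\rho)^2}{\rho^3}\,d\rho .$$
The first bound now follows from Theorem 1.

For the second bound, $\Psi(\rho)/\rho$ is nonincreasing and $\Psi$ is constant for $\rho\ge D$. The last integral is therefore at most
$$\frac{\Psi(r)^2}{r^2}\Big(\frac12+\log\max\{1,D/r\}\Big).$$
Finally, $\log(2+\kappa D^2/r^2)\le C\kappa\log(2+D/r)$. ∎

## References

[arXiv:2612.16902] The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. Preprint, 2026.

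[Bertsimas and Vempala, 2004] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 51(4), 2004.

[Brascamp and Lieb, 1976] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

[Chandrasekaran *et al.*, 2012] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12(6), 2012.

[Dadush *et al.*, 2022] D. Dadush, C. Hojny, S. Huiberts, and S. Weltge. A simple method for convex optimization in the oracle model. In *IPCO*, 2022.

[Eldan, 2018] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 28, 2018.

[Frank and Wolfe, 1956] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

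[Garber, 2020] D. Garber. Revisiting Frank-Wolfe for polytopes: Strict complementarity and sparsity. In *NeurIPS*, 2020.

[Garber and Hazan, 2016] D. Garber and E. Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. *SIAM Journal on Optimization*, 26(3), 2016.

[Gu and Banerjee, 2019] Q. Gu and A. Banerjee. Sketched iterative algorithms for structured generalized linear models. In *IJCAI*, 2019.

[Halbey, 2026] J. Halbey. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.

[Jaggi, 2013] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[Kalai and Vempala, 2006] A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31(2), 2006.

[Khudiakova *et al.*, 2024] K. A. Khudiakova, J. Maas, and F. Pedrotti. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv:2402.04151.

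[Lacoste-Julien and Jaggi, 2015] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In *NIPS*, 2015.

[Lee *et al.*, 2015] Y. T. Lee, A. Sidford, and S. C.-W. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In *FOCS*, 2015.

[Li and Siegel, 2024] Y. Li and J. W. Siegel. Entropy-based convergence rates of greedy algorithms. *Mathematical Models and Methods in Applied Sciences*, 2024. arXiv:2304.13332.

[Lovász and Vempala, 2007] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

[Nemirovski and Yudin, 1983] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Nesterov and Nemirovski, 1994] Y. Nesterov and A. Nemirovski. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

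[Oymak *et al.*, 2018] S. Oymak, B. Recht, and M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Transactions on Information Theory*, 2018.

[Patrinos and Bemporad, 2013] P. Patrinos and A. Bemporad. Proximal Newton methods for convex composite optimization. In *CDC*, 2013.

[Pilanci and Wainwright, 2015] M. Pilanci and M. J. Wainwright. Randomized sketches of convex programs with sharp guarantees. *IEEE Transactions on Information Theory*, 2015.

[Pilanci and Wainwright, 2016] M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *JMLR*, 17, 2016.

[Pokutta, 2026] S. Pokutta. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621.

[Vijaykumar, 2022] S. Vijaykumar. Frank Wolfe meets metric entropy. arXiv:2205.08634.
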